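# EXACT RELU REPRESENTATIONS ON SIMPLE CUSP-FREE CURVES OF FINITE TOTAL CURVATURE

Claude

*Autonomous unpublished manuscript*

This paper treats networks with one hidden layer of ReLU units whose input runs along a simple curve in $\mathbb R^N$ with finite total curvature and no cusps. Finitely many one-parameter families of units, depending only on the curve, represent exactly every target whose arc-length derivative has bounded variation. No convexity is assumed, and no other target has an integral representation of finite total weight. The same formula realizes every continuous piecewise affine target with $n$ knots by $O(n)$ units. On a connected analytic curve spanning $r$ dimensions, the best uniform error with $n$ units has exact order $n^{-r-1}$ for each $C^{r+1}$ target that is not piecewise affine.

## 1. Introduction

A network can be designed by writing the target as an integral over hidden units and then discretizing the integral (Irie and Miyake, 1988). For ReLU units on an interval, the representable targets are those whose derivative has bounded variation (Savarese *et al.*, 2019; Siegel and Xu, 2023). In several variables they are described through the Radon transform (Ongie *et al.*, 2020; Parhi and Nowak, 2021). Explicit formulas are known for polynomials (Lee, 2026). The Sobolev space $H^{(N+3)/2}$ on a ball consists of representable functions (Mao *et al.*, 2024; see also He and Tian, 2026).

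When a sensor responds to a single physical parameter, the input stays on a curve. Zaremba and Porada (1994) represented smooth targets on a smooth arc by a one-parameter family of units, with weights obtained from a linear differential equation. Their theorem is local and is continued along the arc in steps. It requires *convex separability*: the convex hull of each initial part of the arc must miss the remaining part. They suggest, without proof, cutting more general curves into pieces.

Later results give partial information about other curves. The Sobolev embedding above and the classical trace theorem cover $H^2$ targets on $C^\infty$ curves, using an $N$-dimensional continuum of units. Wojtowytsch (2026) fits boundary data on a rectangle by representable functions. Mhaskar (2020) proves approximation rates on manifolds for targets assumed to have an integral representation, and Schmidt-Hieber (2019) proves such rates for smooth targets and deep networks.

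We consider all simple curves of finite total curvature without cusps. They may be closed, knotted or disconnected, and may have infinitely many corners. There are three results.

- Theorem 1 gives a global representation by finitely many one-parameter families of units. For a continuous piecewise affine target with $n$ knots, it reduces to an exact network with $O(n)$ units.
- Theorem 2 shows that the representable targets are exactly those whose derivative has bounded variation. This description fails on every other simple rectifiable curve.
- Theorem 3 determines the error of $n$-unit networks on a connected analytic curve whose affine hull has dimension $r$. Its order is $n^{-r-1}$ for every $C^{r+1}$ target that is not piecewise affine. The corresponding order on a segment is $n^{-2}$, and restricting the estimates of Mao *et al.* (2024) to the curve gives $n^{-1/2-3/(2r)}$.

To our knowledge these results are new for general smooth planar curves as well. The families of units and the constants depend on the curve. They come from a compactness argument, which gives no numerical bound for them.

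## 2. Network Architecture and Input Curves

Let $\Gamma$ be a disjoint union of finitely many oriented compact intervals and circles of positive length. Write $\partial\Gamma$ for its set of endpoints and $\Gamma^\circ=\Gamma\setminus\partial\Gamma$. A *simple curve* is an injective Lipschitz map $x:\Gamma\to\mathbb R^N$ whose tangent $t=x'$ has length one almost everywhere.

A *hidden unit* is an affine function $\ell$ on $\mathbb R^N$, with weight vector $\nabla\ell$. The units form an $(N+1)$-dimensional space, on which we fix a norm. The hidden signal of $\ell$ is

$$H_\ell(s)=\phi\big(\ell(x(s))\big),\qquad \phi(u)=\max(u,0).$$

A network with $n$ units outputs a linear combination of $n$ hidden signals. By a *zero* of $\ell$ we mean a point $s\in\Gamma$ with $\ell(x(s))=0$.

Functions of bounded variation are identified when they agree almost everywhere. Such a function $v$ has one-sided limits $v(s\pm)$. At an endpoint, $v(s)$ and $v(s\pm)$ all denote the one available limit. The distributional derivative $dv$ is a finite measure on $\Gamma^\circ$, and $\operatorname{Var}v=|dv|(\Gamma^\circ)$.

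We call a simple curve *admissible* if

$$\operatorname{Var}t<\infty\qquad\text{and}\qquad t(s+)\ne -t(s-)\quad\text{for all }s\in\Gamma^\circ .$$

These conditions express finite total curvature and the absence of cusps. Regular $C^2$ arcs without self-intersections, smooth knots and simple polygons are all admissible when parametrized by arc length.

## 3. Integral Representation of Targets on a Curve

Let $\mathcal B$ be the space of targets of the form

$$f(s)=\int H_\ell(s)\,d\mu(\ell),\qquad s\in\Gamma, \tag{1}$$

where $\mu$ is a finite signed measure on the unit sphere of the space of units. The norm $\|f\|_{\mathcal B}$ is the infimum of the total variations of such measures. By positive homogeneity, a measure on any bounded set of units can be transferred to the sphere.

Let $BV^2$ be the space of Lipschitz functions on $\Gamma$ for which

$$\|f\|_{BV^2}=\|f\|_\infty+\|f'\|_\infty+\operatorname{Var}f'<\infty .$$

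A *gradient field* of a Lipschitz function $f$ is a map $v:\Gamma\to\mathbb R^N$ of bounded variation with $f'=v\cdot t$ almost everywhere. On an admissible curve, every $f\in BV^2$ has the gradient field

$$v=f't,\qquad \operatorname{Var}v\le \operatorname{Var}f'+\|f'\|_\infty\operatorname{Var}t. \tag{2}$$

A *spline with $n$ knots* is a continuous function on $\Gamma$ that agrees with some $\ell\circ x$ on each component of the complement of $n$ points. This is what we mean by a piecewise affine target. Equivalently, it has a gradient field that is a step function with at most $n$ jumps. The pieces are affine in the input $x$, and in general not in $s$.

On an arc starting at $s=0$, integration by parts gives

$$f(s)=f(0)+v(0)\cdot\big(x(s)-x(0)\big)+\int_{(0,s)}\big(x(s)-x(\sigma)\big)\cdot dv(\sigma).$$

The differential equation of Zaremba and Porada produces a gradient field whose derivative at $\sigma$ is normal to a hyperplane supporting the preceding part of the arc. The truncated integrand is then locally a multiple of a hidden signal.

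On a general curve, a hyperplane through $x(\sigma)$ meets the curve again both before and after $\sigma$. Each additional crossing creates an unwanted knot. We shall cancel all these knots exactly, using a number of units that is bounded independently of $\sigma$.

## 4. Geometrical Method for Global Representations

The curve is admissible throughout this section, except in the converse part of Theorem 2.

A vector $g$ is *transversal* at $\sigma$ if $g\cdot t(\sigma-)$ and $g\cdot t(\sigma+)$ are nonzero and have the same sign $\varepsilon$. Otherwise $\sigma$ is *critical* for $g$. Since $t$ has one-sided limits, transversality implies that for some $\gamma>0$

$$\varepsilon\,\tilde g\cdot t(s\pm)\ge\gamma\qquad\text{for all }(\tilde g,s)\text{ near }(g,\sigma). \tag{3}$$

Thus transversality is an open condition, and $\tilde g\cdot x$ is strictly monotone on a fixed interval about $\sigma$.

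Since there are no cusps, the vector $t(\sigma-)+t(\sigma+)$ is transversal at $\sigma$. By (3) and compactness, there are $\kappa,h_0>0$ such that

$$|x(b)-x(a)|\ge\kappa(b-a)\quad\text{for every interval }[a,b]\subset\Gamma\text{ of length at most }h_0. \tag{4}$$

Call a unit $\ell$ *regular* if $\nabla\ell$ is transversal at each zero of $\ell$. The zeros are then isolated, hence finite in number. For any unit put

$$v_\ell=\nabla\ell\;\mathbf 1_{\{\ell\circ x>0\}}.$$

If $\ell$ is regular, then $v_\ell$ is a gradient field of $H_\ell$, and

$$dv_\ell=\nabla\ell\sum_{\sigma}\varepsilon_\sigma\delta_\sigma . \tag{5}$$

Here the sum runs over the zeros in $\Gamma^\circ$, and $\varepsilon_\sigma$ is the sign in (3).

Regular units are stable in the following sense. Surround the zeros of $\ell$ by small disjoint intervals on which (3) holds. Outside these intervals, $|\ell\circ x|$ has a positive lower bound. Hence every nearby unit is regular, has at most one zero in each interval, with the same sign $\varepsilon$, and has no other zeros.

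A zero in $\Gamma^\circ$ persists under perturbation, and by (3) it is a Lipschitz function of the unit. Also by (3), the sets on which two nearby units $\ell_1,\ell_2$ are positive differ in measure by $O(\|\ell_1-\ell_2\|)$. Thus $\ell\mapsto v_\ell\in L^1(\Gamma)$ is locally Lipschitz on the open set of regular units.

We first need three facts about general position. The first goes back to Milnor (1950).

**Lemma 1.** *Fix $\sigma\in\Gamma$, a countable set $Q\subset\Gamma$ and a nonempty compact set $K\subset\Gamma$. For almost every $g\in\mathbb R^N$:*

*(a) only finitely many points are critical for $g$;*

*(b) the unit $y\mapsto g\cdot(y-x(\sigma))$ has no zero in $Q\setminus\{\sigma\}$, and $g$ is transversal at each of its zeros other than $\sigma$;*

*(c) $g\cdot x$ attains its maximum over $K$ at a single point.*

*Proof.* (a) By homogeneity we may take $|g|\le1$. Consider a sequence of finite partitions of $\Gamma$ into points and open intervals, with mesh tending to zero. For each cell $I$, let $t_I$ be one of the vectors $t(s\pm)$, $s\in I$. All these vectors lie within $|dt|(I)$ of $t_I$. If $I$ contains a critical point, then $g$ is orthogonal to a convex combination of them, so

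$$|g\cdot t_I|\le |dt|(I).$$

Let $n_k(g)$ count the cells of the $k$-th partition that satisfy this inequality. Each inequality defines a slab in the unit ball, of volume at most $C_N|dt|(I)$. Hence $\int_{|g|\le1} n_k(g)\,dg\le C_N\operatorname{Var}t$. By Fatou's lemma, $\liminf_k n_k(g)$ is finite almost everywhere. It bounds the number of critical points, because any finitely many points eventually lie in distinct cells.

(b) Enlarge $Q$ to contain the endpoints and the jumps of $t$. By injectivity of $x$, each point of $Q\setminus\{\sigma\}$ excludes only a hyperplane of vectors $g$.

Put $z(s)=x(s)-x(\sigma)$. Let $Z_k$ be the set of $g$ that have a critical point $s$ with $g\cdot z(s)=0$ and $z_k(s)\ne0$. It is the projection of a countable union of compact sets, so it is measurable.

Fix the coordinates $g_j$, $j\ne k$. On $\{z_k\ne0\}$ define the locally Lipschitz function $\psi=-\sum_{j\ne k}g_jz_j/z_k$, so that $g\cdot z=(g_k-\psi)z_k$. If $g\in Z_k$ and $s$ is a corresponding point, then $g_k=\psi(s)$, and either $s\in Q$ or $\psi'(s)=0$. A locally Lipschitz function of one variable maps $\{\psi'=0\}$ to a null set. By Fubini's theorem, $Z_k$ is null. Finally, each $s\ne\sigma$ has $z_k(s)\neq0$ for some $k$.

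(c) The convex function $g\mapsto\max_K g\cdot x$ is differentiable almost everywhere. Every maximizer $s$ gives a subgradient $x(s)$, and $x$ is injective. ■

The next lemma exchanges a knot at an arbitrary position for knots at finitely many fixed positions.

**Lemma 2.** *There are a finite set $P\subset\Gamma^\circ$ and Lipschitz maps on $\Gamma$,*

$$\sigma\mapsto\ell_i^\sigma,\qquad \sigma\mapsto c_i(\sigma)\in\mathbb R^N\quad(1\le i\le m),\qquad \sigma\mapsto A_p(\sigma)\in\mathbb R^{N\times N}\quad(p\in P),$$

*such that the unit $\ell_i^\sigma$ is regular for $\sigma\in\operatorname{supp}c_i$, and*

$$\xi\,\delta_\sigma=\sum_{i=1}^m\big(c_i(\sigma)\cdot\xi\big)\,dv_{\ell_i^\sigma}+\sum_{p\in P}A_p(\sigma)\xi\;\delta_p \tag{6}$$

*for all $\sigma\in\Gamma^\circ$ and $\xi\in\mathbb R^N$. Terms with $c_i(\sigma)=0$ are omitted.*

*Proof.* Call a point of $\Gamma$ *tame* if it has an open neighbourhood $U$ such that an identity of the form (6) holds for $\sigma\in U\cap\Gamma^\circ$, with all maps Lipschitz on $U$ and all units regular. The number $m$ and the set $P$ may depend on $U$.

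It suffices to prove that every point is tame. Indeed, take a finite cover by such neighbourhoods and a subordinate Lipschitz partition of unity. Multiply the local identities by the partition functions and add them. Then extend each family of units from the support of its partition function to a Lipschitz map on $\Gamma$.

The set $B$ of points that are not tame is closed. By the Cantor–Bendixson theorem, $B=K\cup Q$, where $Q$ is countable and $K$ is a compact set without isolated points, possibly empty.

*Claim.* Suppose that $g$ is transversal at $\sigma_0$. Suppose also that the unit $g\cdot(y-x(\sigma_0))$ has at most one zero in $K\setminus\{\sigma_0\}$, and that $g$ is transversal at this zero if it exists. Then $\sigma_0$ is tame.

To prove the claim, apply (3) on open intervals about $\sigma_0$ and the possible second zero. On the compact remainder of $K$, the function $|g\cdot(x-x(\sigma_0))|$ has a positive lower bound. Hence every $\tilde g$ near $g$ is transversal at $\sigma_0$, and the unit $\tilde g\cdot(y-x(\sigma_0))$ has at most one zero in $K\setminus\{\sigma_0\}$.

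By Lemma 1(b), applied to $Q\cup\partial\Gamma$, we can choose a basis $g_1,\dots,g_N$ among these vectors so that the units

$$\ell_j(y)=g_j\cdot(y-x(\sigma_0))$$

are regular and have no zeros in $(Q\cup\partial\Gamma)\setminus\{\sigma_0\}$. The zeros of $\ell_j$ other than $\sigma_0$ therefore lie in $\Gamma^\circ$. They are all tame, with at most one exception $p_j$.

We now move the hyperplane while keeping the exceptional crossing fixed. Choose an affine function $\omega_j$ with $\omega_j(x(\sigma_0))=1$ and $\omega_j(x(p_j))=0$. If there is no exceptional zero, take $\omega_j=1$. For $\sigma$ near $\sigma_0$, set

$$\ell_j^\sigma=\ell_j-\frac{\ell_j(x(\sigma))}{\omega_j(x(\sigma))}\,\omega_j,\qquad g_j(\sigma)=\nabla\ell_j^\sigma .$$

This unit is Lipschitz in $\sigma$ and equals $\ell_j$ at $\sigma_0$. By stability it is regular. Its zeros are $\sigma$, the point $p_j$ if present, and finitely many points $\tau_{jk}(\sigma)\in\Gamma^\circ$. The maps $\tau_{jk}$ are Lipschitz, and each $\tau_{jk}(\sigma_0)$ is tame.

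Near $\sigma_0$, the vectors $g_j(\sigma)$ form a basis with a Lipschitz dual basis $g_j^*(\sigma)$. Write $\xi=\sum_j(g_j^*(\sigma)\cdot\xi)g_j(\sigma)$. For $\sigma\in\Gamma^\circ$ near $\sigma_0$, formula (5) gives

$$\xi\,\delta_\sigma=\sum_{j=1}^N\varepsilon_j\big(g_j^*(\sigma)\cdot\xi\big)\Big[dv_{\ell_j^\sigma}-\varepsilon_j'\,g_j(\sigma)\delta_{p_j}-\sum_k\varepsilon_{jk}\,g_j(\sigma)\delta_{\tau_{jk}(\sigma)}\Big].$$

The signs do not depend on $\sigma$, and the term with $p_j$ is omitted when that zero is absent.

Replace each $g_j(\sigma)\delta_{\tau_{jk}(\sigma)}$ using the local identity (6) at the tame point $\tau_{jk}(\sigma_0)$. This takes finitely many substitutions. Products and compositions of bounded Lipschitz maps are Lipschitz, so the result is an identity of the form (6) near $\sigma_0$. The claim follows.

Suppose now that $K\neq\emptyset$. By Lemma 1, choose $g$ with finitely many critical points such that $g\cdot x$ has a unique maximizer $p$ on $K$. Take an open interval $I$ about $p$ containing no critical point except possibly $p$. Then $g\cdot x$ is strictly monotone on each of the at most two components of $I\setminus\{p\}$.

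Since $p$ is not isolated in $K$, there is a point $\sigma_0\in K\cap I$, $\sigma_0\ne p$, with

$$g\cdot x(s)<g\cdot x(\sigma_0)\qquad\text{for all }s\in K\setminus I .$$

Also $g\cdot x(\sigma_0)<g\cdot x(p)$. Thus all zeros of $g\cdot(y-x(\sigma_0))$ in $K$ lie in $I\setminus\{p\}$. There are at most two, including $\sigma_0$, and $g$ is transversal at them. The claim makes $\sigma_0$ tame, contrary to $\sigma_0\in K$.

Hence $K$ is empty. Every point has a transversal vector, so the claim now applies at every point. ■

It remains to realize the knots at the fixed positions. We do this by duality. The Lipschitz dependence in (6) forces any linear obstruction to be continuous, after which an approximation argument excludes it.

**Lemma 3.** *Let $\mathcal S$ be the vector space of pairs $(F,v)$ in which $v$ is a step function and a gradient field of $F$. Every element of $\mathcal S$ is a finite linear combination of pairs $(H_\ell,v_\ell)$ with $\ell$ regular.*

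*Proof.* Let $\Lambda$ be a linear functional on $\mathcal S$ that vanishes on all such pairs. No continuity is assumed. We must show that $\Lambda=0$.

*Step 1: an integral formula for $\Lambda$.* Let $M(F,v)$ be the finite list of the integrals of $F$ and $v$ over the components of $\Gamma$. The map $(F,v)\mapsto(dv,M(F,v))$ is injective. Extending $\Lambda$ algebraically from its image, we obtain a function $w:\Gamma^\circ\to\mathbb R^N$ and a vector $\lambda$ with

$$\Lambda(F,v)=\sum_{\sigma\in\Gamma^\circ}w(\sigma)\cdot dv(\{\sigma\})+\lambda\cdot M(F,v). \tag{7}$$

Pair both sides of (6) with $w$. Since $\Lambda(H_\ell,v_\ell)=0$ for regular $\ell$, we get

$$w(\sigma)=-\sum_i\big[\lambda\cdot M(H_{\ell_i^\sigma},v_{\ell_i^\sigma})\big]c_i(\sigma)+\sum_{p\in P}A_p(\sigma)^{\mathsf T}w(p).$$

By stability, the expression in brackets is Lipschitz near each point of $\operatorname{supp}c_i$. Hence $w$ extends to a Lipschitz function on $\Gamma$. Integration by parts in (7) gives

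$$\Lambda(F,v)=\int_\Gamma(\alpha F+\beta\cdot v)\,ds+\sum_{e\in\partial\Gamma}\zeta_e\cdot v(e), \tag{8}$$

with bounded measurable $\alpha,\beta$ and constant vectors $\zeta_e$.

*Step 2: smooth functions.* For a smooth function $\Phi$ on $\mathbb R^N$, let $\Lambda[\Phi]$ denote the right side of (8) with $F=\Phi\circ x$ and $v=\nabla\Phi\circ x$. We show that $\Lambda[\Phi]=0$, following the usual passage from ridge functions to polynomials (Pinkus, 1999).

Let $g$ have finitely many critical points. For all but finitely many $b$, the unit $g\cdot y-b$ is regular and has no zero in $\partial\Gamma$. For $\psi\in C_c^\infty(\mathbb R)$,

$$\psi(u)=\int\psi''(b)\,\phi(u-b)\,db,\qquad \psi'(u)=\int\psi''(b)\,\mathbf 1_{\{u>b\}}\,db .$$

By Fubini's theorem, $\Lambda[\psi(g\cdot y)]=0$. As the curve is bounded, this gives $\Lambda[(g\cdot y)^k]=0$ for every $k\ge0$.

By Lemma 1(a) and continuity, the last identity holds for all $g$. These powers span the polynomials, which are dense in $C^1$ on a closed ball containing the curve. Therefore $\Lambda[\Phi]=0$ for every smooth $\Phi$.

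*Step 3: extension of a spline.* Fix $(F,v)\in\mathcal S$ and $\sigma\in\Gamma$. Choose $g$ and $\gamma$ as in (3), with $\varepsilon=1$. Take an interval $I_\sigma$ about $\sigma$ on which (3) holds and $v$ has no jump except possibly at $\sigma$. By injectivity and compactness, a small open ball $O_\sigma$ about $x(\sigma)$ satisfies $x^{-1}(O_\sigma)\subset I_\sigma$.

Let $\theta$ be smooth, equal to $0$ on $(-\infty,-\gamma/2]$ and to $1$ on $[\gamma/2,\infty)$. With $z=y-x(\sigma)$, define

$$\Phi_\sigma(y)=F(\sigma)+v(\sigma-)\cdot z+\theta\!\left(\frac{g\cdot z}{|z|}\right)\big(v(\sigma+)-v(\sigma-)\big)\cdot z,$$

and $\Phi_\sigma(x(\sigma))=F(\sigma)$. The last term is positively homogeneous of degree one in $z$ and smooth for $z\neq0$, so $\Phi_\sigma$ is Lipschitz.

For $y=x(s)$ with $s\in I_\sigma$, inequality (3) gives $g\cdot z\ge\gamma|z|$ if $s>\sigma$, and $g\cdot z\le-\gamma|z|$ if $s<\sigma$. Hence, whenever $s\in I_\sigma$ is not a jump of $v$,

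$$\Phi_\sigma(y)=F(s)+v(s)\cdot(y-x(s))\qquad\text{for all }y\text{ near }x(s). \tag{9}$$

Combine finitely many $\Phi_\sigma$ by smooth cutoffs, supported in the balls $O_\sigma$, whose sum is one near the curve. The resulting function $\Phi$ is Lipschitz, satisfies $\Phi\circ x=F$, and satisfies (9) at every $s$ that is not a jump.

Its mollifications $\Phi_\eta$ converge uniformly to $\Phi$ and have uniformly bounded gradients. By (9), $\nabla\Phi_\eta(x(s))\to v(s)$ away from the jumps, in particular at the endpoints. Dominated convergence in (8) yields

$$\Lambda(F,v)=\lim_{\eta\to0}\Lambda[\Phi_\eta]=0 .\qquad ■$$

We can now state the representation theorem.

**Theorem 1.** *Let $x$ be an admissible curve. There are Lipschitz families of units $\ell_i^\sigma$ and vectors $c_i(\sigma)$, $1\le i\le m$, fixed units $\bar\ell_1,\dots,\bar\ell_{m_0}$, and a constant $C$, all depending only on the curve, with the following property. For every $f\in BV^2$ and every gradient field $v$ of $f$,*

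$$f(s)=\sum_{i=1}^m\int_{\Gamma^\circ}H_{\ell_i^\sigma}(s)\;c_i(\sigma)\cdot dv(\sigma)+\sum_{j=1}^{m_0}b_jH_{\bar\ell_j}(s),\qquad s\in\Gamma . \tag{10}$$

*The numbers $b_j$ depend linearly on $(f,v)$, and $\sum_j|b_j|\le C(\|f\|_\infty+\operatorname{Var}v)$.*

*In particular, every spline with $n$ knots is exactly the output of a network with at most $mn+m_0$ hidden units.*

The continuum of units in (10) is one-dimensional, as in the theorem of Zaremba and Porada. The formula holds on the whole curve, without convex separability, and allows corners in both the curve and the target. Once the families are chosen, no differential equation has to be solved for a new target. By (2), the weight distributions may be taken as $d\mu_i=c_i\cdot d(f't)$, and the remaining weights solve a linear system of fixed size.

*Proof of Theorem 1.* Take the families from Lemma 2 and put

$$\tilde f(s)=\sum_i\int H_{\ell_i^\sigma}(s)\,c_i(\sigma)\cdot dv(\sigma),\qquad \tilde v(s)=\sum_i\int v_{\ell_i^\sigma}(s)\,\big(c_i(\sigma)\cdot dv(\sigma)\big).$$

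The integrands are bounded and jointly Borel measurable. By Fubini's theorem, $\tilde f$ is Lipschitz and $\tilde f'=\tilde v\cdot t$ almost everywhere. Moreover, $\|\tilde f\|_\infty\le C\operatorname{Var}v$.

Write $dv=\xi(\sigma)\,|dv|$ and apply (6) with $\xi=\xi(\sigma)$. Testing against $\psi\in C_c^\infty(\Gamma^\circ)$ and integrating with respect to $|dv|$, we obtain

$$\int\psi\,dv=-\int\psi'\,\tilde v\,ds+\sum_{p\in P}\psi(p)\int A_p(\sigma)\,dv(\sigma).$$

Thus the derivative of $v-\tilde v$ is a sum of point masses on $P$. It follows that $f-\tilde f$ is a spline with knots in $P$.

The splines with knots in $P$ form a finite-dimensional space. Applying Lemma 3 to a basis, we find finitely many hidden signals whose span contains this space. Select a basis $H_{\bar\ell_1},\dots,H_{\bar\ell_{m_0}}$ of their span from among them, and let $b_j$ be the coordinates of $f-\tilde f$. This proves (10) and the linear dependence. Equivalence of norms in finite dimension gives $\sum|b_j|\le C\|f-\tilde f\|_\infty$, and hence the stated bound.

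For a spline with $n$ knots, choose $v$ with at most $n$ jumps. Each integral in (10) is then a sum of at most $n$ terms. ■

**Theorem 2.** *For a simple curve, $\mathcal B=BV^2$ if and only if the curve is admissible. In that case the two norms are equivalent.*

Formula (10) therefore loses no targets. On an admissible curve, whatever can be represented as in (1), using all units, can be represented by the fixed families of Theorem 1 with comparable total weight.

*Proof of Theorem 2.* Let the curve be admissible. Theorem 1 and (2) give $\|f\|_{\mathcal B}\le C\|f\|_{BV^2}$.

For the opposite estimate, let $u=\ell\circ x$ and $\phi_\eta(u)=\tfrac12\big(u+\sqrt{u^2+\eta^2}\big)$. Then $0\le\phi_\eta'\le1$, $\phi_\eta''\ge0$, and

$$d\big(\phi_\eta'(u)u'\big)=\phi_\eta''(u)(u')^2\,ds+\phi_\eta'(u)\,du' .$$

The integral of the left side over $\Gamma^\circ$ is a sum of endpoint values, bounded by $|\nabla\ell|\cdot\#\partial\Gamma$. The last term has total variation at most $|\nabla\ell|\operatorname{Var}t$. The first term on the right is nonnegative, so its mass is at most the sum of these two bounds. Letting $\eta\to0$, we get

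$$\Big|\int H_\ell\,\psi''\,ds\Big|\le|\nabla\ell|\,\big(\#\partial\Gamma+2\operatorname{Var}t\big)\|\psi\|_\infty,\qquad\psi\in C_c^\infty(\Gamma^\circ).$$

Integration with respect to $\mu$ gives $\operatorname{Var}f'\le C\|f\|_{\mathcal B}$. On any simple curve, (1) also gives

$$\|f\|_\infty\le C\|f\|_{\mathcal B},\qquad |f(a)-f(b)|\le C\|f\|_{\mathcal B}\,|x(a)-x(b)|. \tag{11}$$

Hence $\|f\|_{BV^2}\le C\|f\|_{\mathcal B}$.

Conversely, suppose that $\mathcal B=BV^2$. Each coordinate $x_k=\phi(x_k)-\phi(-x_k)$ belongs to $\mathcal B$, so $\operatorname{Var}t<\infty$. At a cusp $\sigma$ we would have $|x(\sigma+h)-x(\sigma-h)|=o(h)$. A smooth target with $f'(\sigma)=1$ would then violate (11). Thus the curve is admissible. ■

## 5. Accuracy of Finite Networks

Let $E_n(f)$ be the infimum of $\|f-F\|_\infty$ over the outputs $F$ of networks with at most $n\ge1$ hidden units. The weights are unrestricted.

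**Theorem 3.** *Let $x$ be an admissible curve. The constants $C$ below depend only on the curve.*

*(a) For every $f\in BV^2$, we have $E_n(f)\le Cn^{-2}\|f\|_{BV^2}$.*

*Suppose in addition that $\Gamma$ is connected, that $x$ is real analytic up to the endpoints, and that the affine hull of the curve has dimension $r$.*

*(b) For every integer $q$ with $2\le q\le r+1$ and every $f\in C^q(\Gamma)$, we have $E_n(f)\le Cn^{-q}\|f\|_{C^q}$.*

*(c) Let $f\in C^{r+1}(\Gamma)$. Either $f$ is a spline, and $E_n(f)=0$ for all large $n$, or there is $c_f>0$ such that*

$$c_f\,n^{-r-1}\le E_n(f)\le C\|f\|_{C^{r+1}}\,n^{-r-1}\qquad\text{for all }n\ge1 .$$

Each additional dimension spanned by the input thus gains one order of accuracy. For example, the order is $n^{-3}$ on a planar analytic curve that is not straight, and $n^{-4}$ on an analytic curve spanning $\mathbb R^3$. The new ingredient is the exact realization of splines in Theorem 1. The remaining steps use classical free-knot and generalized spline techniques (DeVore, 1998; Schumaker, 1981).

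*Proof of Theorem 3.* We begin with a reduction. Suppose that $\Gamma$ is divided into $k$ closed intervals, on each of which $f$ is within $\eta$ of some $\ell\circ x$. After adding a fixed number of division points, all lengths are at most $h_0$.

On an interval $[a,b]$, let $\eta_a,\eta_b$ be the endpoint values of $f-\ell\circ x$. Add to $\ell$ the affine function

$$\eta_a+(\eta_b-\eta_a)\,\frac{(y-x(a))\cdot(x(b)-x(a))}{|x(b)-x(a)|^2}.$$

By (4), this correction is bounded by $(1+2/\kappa)\eta$ on $x([a,b])$. The corrected pieces interpolate $f$ at the division points, so they form a spline. By Theorem 1, a network with $O(k)$ units has error $O(\eta)$.

For the upper bounds it is therefore enough to construct possibly discontinuous approximations on $O(n)$ intervals. Small values of $n$ are covered by $E_n(f)\le\|f\|_\infty$.

(a) Let $v=f't$. Divide $\Gamma$ into $O(n)$ intervals $[a,b]$ with $b-a\le1/n$ and $|dv|((a,b))\le\operatorname{Var}v/n$. On each of them,

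$$\big|f(s)-f(a)-v(a+)\cdot(x(s)-x(a))\big|=\Big|\int_a^s\big(v-v(a+)\big)\cdot t\,d\sigma\Big|\le n^{-2}\operatorname{Var}v .$$

Now use (2).

(b) Normalize so that $\|f\|_{C^q}=1$. The space $\mathcal V$ of all functions $\ell\circ x$ has dimension $r+1$. Fix a point of $\Gamma$ and one side of it, with local coordinate $s\ge0$. A nonzero element of $\mathcal V$ vanishes only to finite order, and $x'\neq0$. Hence $\mathcal V$ has a basis

$$e_0=1,\qquad e_j(s)=s^{d_j}+O(s^{d_j+1}),\qquad 0=d_0<1=d_1<\dots<d_r .$$

As $\rho\to0$, the functions $\rho^{-d_j}e_j(\rho u)$ converge to $u^{d_j}$ on $[1,2]$, together with each derivative. The Wronskian of these monomials is a nonzero multiple of a power of $u$. So there is $\delta\in(0,1)$ such that, for $0<\rho\le\delta$, the rescaled functions are uniformly bounded in $C^{r+1}[1,2]$ and their Wronskian matrices have uniformly bounded inverses.

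Let $G\in C^q[1,2]$ and let $J\subset[1,2]$ be an interval. At its left endpoint, prescribe the derivatives of orders $0,\dots,q-1$ to be those of $G$, and any remaining derivatives up to order $r$ to be zero. The combination of the rescaled functions with these data has $C^q$ norm at most $C\|G\|_{C^q}$. By Taylor's formula, it approximates $G$ on $J$ within

$$C|J|^q\|G\|_{C^q}. \tag{12}$$

Put $f_0=f-f(0)-f'(0)e_1$. Since $f_0(0)=f_0'(0)=0$, the function $G(u)=f_0(\rho u)$ satisfies $\|G\|_{C^q}\le C\rho^2$.

Let $i_n=\lceil q\log_4n\rceil$. For $1\le i\le i_n$ and $\rho=2^{-i}\delta$, divide $[\rho,2\rho]$ into $\lceil n4^{-i/q}\rceil$ equal parts. By (12), on each part $f_0$ is within $Cn^{-q}$ of an element of $\mathcal V$. On $[0,2^{-i_n}\delta]$ we have $|f_0|\le Cn^{-q}$. Thus $f$ is approximated within $Cn^{-q}$ on $[0,\delta]$ using

$$1+\sum_{i=1}^{i_n}\lceil n4^{-i/q}\rceil=O(n)$$

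intervals.

Treating each available side gives a neighbourhood of the chosen point, independent of $f$ and $n$. Finitely many such neighbourhoods cover $\Gamma$, and their division points together number $O(n)$. This proves (b).

(c) The spline case follows from Theorem 1, and the upper bound follows from (b). We prove the lower bound when $f$ is not a spline.

There is an integer $D$ such that every nonzero element of $\mathcal V$ has at most $D$ zeros. Indeed, each has finitely many zeros, all of finite order. By Rolle's theorem, the sum of these orders bounds the number of zeros of every nearby element. Compactness of the unit sphere of $\mathcal V$ gives $D$. Consequently, the output of a network with $n$ units is a spline with at most $Dn$ knots.

The Wronskian $W(e_0,\dots,e_r)$ of linearly independent analytic functions is not identically zero, so it has finitely many zeros. Away from them, define

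$$Lu=\frac{W(e_0,\dots,e_r,u)}{W(e_0,\dots,e_r)} .$$

This is a linear differential operator of order $r+1$ with analytic coefficients. Its kernel on each interval consists of the restrictions of the elements of $\mathcal V$.

If $Lf$ vanished wherever it is defined, $f$ would be a spline. Hence there is a compact interval $J$, free of zeros of the Wronskian, on which $Lf$ has one sign and is bounded away from zero.

Let $F$ be the output of a network with at most $n$ units. Then $J$ contains an interval $I$ of length $h=|J|/(Dn+1)$ on which $F$ agrees with an element of $\mathcal V$. Rescale a fixed nonzero, nonnegative function in $C_c^\infty(0,1)$ to a function $\psi_I$ on $I$. With $L^*$ the formal adjoint of $L$,

$$c\,h\le\Big|\int_I\psi_I\,Lf\,ds\Big|=\Big|\int_I(f-F)\,L^*\psi_I\,ds\Big|\le C'h^{-r}\|f-F\|_\infty .$$

The positive constants $c$ and $C'$ do not depend on $n$ or $F$. Therefore $\|f-F\|_\infty\ge c_f\,n^{-r-1}$. ■

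## 6. Conclusions

Convex separability is not needed for an exact representation by a one-dimensional continuum of ReLU units. On every simple cusp-free curve of finite total curvature, the knots created by additional hyperplane crossings can be cancelled with a bounded number of units. One formula then represents all targets that have a representation of finite total weight, and realizes every spline with a number of units linear in its number of knots. On connected analytic curves it yields the exact order of approximation for sufficiently smooth targets. An estimate of the number of families in terms of geometric quantities of the curve remains to be found.
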